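# Deep $\ell_1$-regularized Sigmoid Networks are Learnable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider improper agnostic learning of neural networks with $k$ hidden layers, arbitrary width, and incoming weights of norm at most $L$ at every neuron. We prove that, for every distribution on the unit ball, a kernel method learns tanh networks to excess risk $\epsilon$ in time $\mathrm{poly}(d,\log(1/\delta))\cdot(L/\epsilon)^{O(L^k)}$. A bound of the same form holds for the sigmoid. For these activations, earlier guarantees were quasi-polynomial in $1/\epsilon$ as soon as $k\ge2$. We show that the exponent is optimal, up to an absolute constant, for kernel methods and for statistical query algorithms. For the erf and smoothed hinge activations of Zhang, Lee and Jordan, a tower of exponentials of height $k$ is replaced by one exponential in $\mathrm{poly}(L)$ at each fixed depth. For ReLU networks of fixed depth and norm, we obtain time $\mathrm{poly}(d)\cdot2^{\tilde O(1/\epsilon)}$, independent of the width.

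## 1 Introduction

Neural networks are often very wide, and their capacity is controlled through the size of their weights. Norm constraints are known to keep the sample complexity small. It is less clear how much computation is needed to compete with the best norm-constrained network when nothing is assumed about the data.

Zhang, Lee and Jordan [18], building on Shalev-Shwartz et al. [16], gave a kernel method for this problem. It runs in time $\mathrm{poly}(d,1/\epsilon,\log(1/\delta),F(k,L))$, where $F(k,L)$ comes from iterating a power series associated with the activation. For their erf and smoothed hinge activations, $F(k,L)$ is a tower of exponentials of height $k$. The sigmoid and tanh have poles, so for them $F(k,L)$ is infinite once $L$ exceeds a small constant. The ReLU is not covered.

Goel et al. [9] replaced each activation by a polynomial approximation. This learns one hidden layer of sigmoids in polynomial time. However, the degrees multiply from layer to layer. For fixed $(k,L)$, the cost is $\exp(O(\log^k(1/\epsilon)))$ for the sigmoid and $\exp(O(\epsilon^{-k}))$ for the ReLU. Chandrasekaran et al. [7] extended the sigmoid bound to learning under distribution shift, and it remains the best bound that we know of. For Lipschitz activations they obtain $\exp(\tilde O(w^{3/2}/\epsilon))$, where $w$ is the width of the first layer. The random initialization method of Zhang et al. [19] does not depend on the width, but takes time exponential in a polynomial of $1/\epsilon$.

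Other results restrict the target. Goel and Klivans [10] learn a layer of sigmoids feeding a single monotone output unit in polynomial time, provided that the network equals the conditional mean of the label. Daniely et al. [8] learn deep networks whose weights are random.

### 1.1 Our contribution

We show that the factor depending on $\epsilon$ need only be paid once, and not at each layer. A tanh network is uniformly $\epsilon$-close to a polynomial of degree $O(L^k\log(L/\epsilon))$, whose kernel norm is at most exponential in this degree. Neither quantity involves the dimension or the width. Consequently the algorithm of [18], with a different regularization coefficient, learns sigmoid and tanh networks of every constant depth and norm in polynomial time. The same theorem covers erf, softplus, GELU and, after smoothing, all Lipschitz activations. For the sigmoid and tanh we prove matching lower bounds.

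The proof expands the activation in partial fractions. The whole network then becomes a quadratic form in the inverse of one matrix, which depends affinely on the input. After preconditioning, this matrix has condition number $O(L^k)$, and we approximate its inverse by a single polynomial.

Several ingredients come from elsewhere. Networks were compared with rational functions in [17, 5]. Writing a rational expression as the inverse of an affine matrix is classical in realization theory (see [11]). Our tree matrix is modeled on those used in quantum formula evaluation [2], and our treatment of small singular values resembles the effective spectral gap lemma of [15]. The approximation of the inverse is a variant of Chebyshev iteration. What we add is a realization of the network whose conditioning and kernel norm are controlled by the weight norms alone.

Section 2 states the assumptions. Section 3 gives the main theorem and its consequences, and Section 4 gives the lower bounds. The longer proofs are in the appendix.

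## 2 Problem Setup

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. A network with $k\ge1$ hidden layers and activation $\sigma$ computes
$$
z^{(1)}_i=b^{(0)}_i+\langle w^{(0)}_i,x\rangle,\qquad z^{(p+1)}_i=b^{(p)}_i+\sum_j w^{(p)}_{ij}\,\sigma(z^{(p)}_j)\quad(1\le p\le k),
$$
and outputs $\mathcal N(x)=z_1^{(k+1)}$. The layers have arbitrary finite widths.

**Assumption 1.** The weights satisfy $\|w^{(0)}_i\|_2\le L$ and $\|w^{(p)}_i\|_1\le L$ for $p\ge1$. All biases are at most $L$ in absolute value. We write $\mathcal N_{k,L,\sigma}$ for the class of these networks.

This is the class of [18], enlarged by allowing biases. We call $S$ a *range bound* if $|z_i^{(p)}(x)|<S$ for every network in the class, all $x\in\mathcal X$, and all $i$ and $p\le k+1$. If $|\sigma|\le1$, we may take $S=3L$. If $|\sigma(z)|\le A(1+|z|)$ and $A,L\ge1$, induction on $p$ shows that we may take $S=(3AL)^{k+1}$.

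The loss $\ell(\cdot,y)$ is nonnegative, convex, 1-Lipschitz and efficiently computable. Examples $(x,y)$ are drawn independently from an arbitrary distribution with $x\in\mathcal X$ and $\mathbb E[\ell(0,y)]<\infty$. Given $\epsilon,\delta\in(0,1)$, we seek a predictor $\hat f$ that, with probability at least $1-\delta$, satisfies
$$
\mathbb E[\ell(\hat f(x),y)]\le\inf_{\mathcal N\in\mathcal N_{k,L,\sigma}}\mathbb E[\ell(\mathcal N(x),y)]+\epsilon. \tag{1}
$$

We measure an activation through its partial fractions.

**Definition 1 (regular activation).** A function $\rho(z)=a_0+\sum_{j\ge1} a_j/(z-\zeta_j)$, with finitely many terms and complex $a_j,\zeta_j$, is *$(\kappa,r)$-rational* on $[-S,S]$ if it is real on this interval and
$$
\min_j|z-\zeta_j|\ge r,\qquad\sum_{j\ge1}\frac{|a_j|}{|z-\zeta_j|^2}\le\kappa\qquad\text{for all }z\in[-S,S].
$$
A function is *$(\kappa,r)$-regular* on $[-S,S]$ if it is a uniform limit of such functions.

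Here $\kappa>0$ dominates the Lipschitz constant, and $r>0$ is a lower bound on the distance to the singularities. The sum of a $(\kappa,r)$-regular and a $(\kappa',r')$-regular function is $(\kappa+\kappa',\min(r,r'))$-regular.

Logarithms are natural unless a base is shown. From here on, the constant $C$ and the constants in $O(\cdot)$ are absolute.

## 3 Algorithm and Theoretical Result

We use the recursive kernel of [18], given by $K^{(0)}(x,x')=\langle x,x'\rangle$ and $K^{(p)}=1/(2-K^{(p-1)})$. With $t=\langle x,x'\rangle$, induction on $k$ gives
$$
K^{(k)}(x,x')=\frac{k-(k-1)t}{k+1-kt}=\frac{k-1}{k}+\frac1{k(k+1)}\sum_{j\ge0}\Big(\frac{k}{k+1}\Big)^jt^j .
$$
So $K^{(k)}(x,x)\le1$ on $\mathcal X$, and the coefficient of $t^j=\langle x^{\otimes j},x'^{\otimes j}\rangle$ is at least $2^{-j}/(k+1)^2$. Let $\mathcal F_k$ be the reproducing kernel Hilbert space of $K^{(k)}$. It follows that every real tensor $\Theta$ of order $j\ge0$ satisfies
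$$
\big\|x\mapsto\langle\Theta,x^{\otimes j}\rangle\big\|_{\mathcal F_k}\le(k+1)\,2^{j/2}\,\|\Theta\|_2, \tag{2}
$$
where $\|\Theta\|_2$ is the Euclidean norm of the entries.

### 3.1 Algorithm

> **Algorithm 1 (recursive kernel method [18]).**
>
> **Input:** examples $(x_i,y_i)_{i=1}^n$, depth $k$, radius $B$, accuracy $\epsilon$.
>
> Form the matrix $\mathbf K_{ij}=K^{(k)}(x_i,x_j)$. Minimize $\frac1n\sum_i\ell((\mathbf K\alpha)_i,y_i)$ subject to $\alpha^\top\mathbf K\alpha\le B^2$, to within $\epsilon/4$.
>
> **Output:** $\hat f(x)=\sum_i\alpha_iK^{(k)}(x_i,x)$.

This convex program is solvable in time $\mathrm{poly}(n,d,k,B,1/\epsilon)$. By the representer theorem, it minimizes the empirical risk over the ball of radius $B$ in $\mathcal F_k$.

### 3.2 Main Result

That ball has Rademacher complexity at most $B/\sqrt n$, and $|\ell(f(x),y)-\ell(0,y)|\le B$ on it. By the standard uniform convergence bound [3], a sample of size $n=O(B^2\log(2/\delta)/\epsilon^2)$ ensures, with probability at least $1-\delta$, that
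$$
\mathbb E[\ell(\hat f(x),y)]\le\inf_{\|f\|_{\mathcal F_k}\le B}\mathbb E[\ell(f(x),y)]+\epsilon/2. \tag{3}
$$
It remains to approximate every network inside a small ball. Define
$$
W=L(\kappa L)^k,\qquad R=1+\frac Lr\sum_{p=0}^{k-1}(\kappa L)^p .
$$
The number $W$ is the usual product bound on the Lipschitz constant of the network, and $R$ will serve as a condition number. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $S$ be a range bound, and let $\sigma$ be $(\kappa,r)$-regular on $[-S,S]$. For every $\mathcal N\in\mathcal N_{k,L,\sigma}$ and every integer $m\ge1$, there is a real polynomial $P$ of degree at most $4m$ with*
$$
\sup_{x\in\mathcal X}|\mathcal N(x)-P(x)|\le\frac{4W}{m}\,e^{-m/R},\qquad\|P\|_{\mathcal F_k}\le(k+1)(S+300^mW).
$$

Our main theorem follows by choosing $m$.

**Theorem 1.** *Let Assumption 1 hold, let $S$ be a range bound, and let $\sigma$ be $(\kappa,r)$-regular on $[-S,S]$. Put*
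$$
D=\Big\lceil R\log\Big(1+\frac{8W}{R\epsilon}\Big)\Big\rceil\le\Big\lceil\frac{8W}{\epsilon}\Big\rceil,\qquad B=(k+1)(S+300^DW).
$$
*Then Algorithm 1 achieves (1) with probability at least $1-\delta$. It uses $2^{O(D)}\,\mathrm{poly}(k,S,1/\epsilon,\log(1/\delta))$ examples, and its running time is polynomial in this quantity and in $d$.*

*Proof.* Let $u=8W/(R\epsilon)$. Then $(D/R)e^{D/R}\ge(1+u)\log(1+u)\ge u$, so the error in Lemma 1 with $m=D$ is at most $\epsilon/2$. Since the loss is 1-Lipschitz, (3) implies (1). Also $u\le e^{D/R}-1\le(D/R)e^{D/R}$ and $R\ge1$, so $W\le De^D$. Hence $B\le(k+1)(S+2^{O(D)})$. ∎

The algorithm is the same as in [18]. For networks without biases one may therefore use the smaller of $B$ and $F(k,L)$, and keep the earlier guarantee wherever it is better.

### 3.3 Examples

Common smooth activations are regular.

**Proposition 1.** *Let $s>0$, and let $\sigma$ be real on the real axis. The following hold on $[-S,S]$.*

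*(a) The function $\tanh$ is $(1,\pi/2)$-regular, and the sigmoid $1/(1+e^{-z})$ is $(1/4,\pi)$-regular.*

*(b) If $\sigma$ is holomorphic near $\{z\in\mathbb C:\mathrm{dist}(z,[-S,S])\le s\}$ and $|\sigma|\le M$ on this set, then $\sigma$ is $(2M/s,\,s)$-regular.*

*(c) If $S\ge s$, and $\sigma$ is holomorphic near the strip $|\mathrm{Im}\,z|\le s$ with $|\sigma'|\le A$ on the strip, then $\sigma$ is $\big(15A(3+\log_2(S/s)),\,s\big)$-regular.*

Substituting these parameters in Theorem 1 gives explicit bounds. Both statements are proved in Appendix B.

**Corollary 1.** *Let $L\ge2$. Algorithm 1 achieves (1) with probability at least $1-\delta$, in time $\mathrm{poly}(d,\log(1/\delta))$ multiplied by the factor below.*

| Activation | Factor |
|---|---|
| $\tanh$ | $(L/\epsilon)^{O(L^k)}$ |
| sigmoid, for $L\ge8$ | $(L/\epsilon)^{O((L/4)^k)}$ |
| $\sigma_{\rm erf}(z)=\frac12(1+\mathrm{erf}(\sqrt\pi z))$ | $(L/\epsilon)^{O((7L)^k)}$ |
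| softplus, GELU, smoothed hinge $\int_{-\infty}^z\sigma_{\rm erf}$ | $(L/\epsilon)^{(CkL\log L)^k}$ |
| ReLU, or any 1-Lipschitz $\sigma$ with $\lvert\sigma(0)\rvert\le1$ | $\exp\big(\frac{L^{k+1}}{\epsilon}\,(C\log\frac{L^k}{\epsilon})^k\big)$ |

Smaller values of $L$ are covered because the class grows with $L$. For constant $(k,L)$, the first four rows are polynomial in $1/\epsilon$. The third and fourth rows remove the tower of exponentials for the two activations featured in [18]. In the last row the exponent is nearly linear in $1/\epsilon$ at every fixed depth. This improves on [9] for $k\ge2$, and it removes the dependence on the width in [7].

## 4 Hardness Result

In Corollary 1 the power of $1/\epsilon$ grows with $k$ and $L$. One might hope for a bound $F(k,L)\cdot\mathrm{poly}(d,1/\epsilon)$ with a fixed polynomial, as in [18]. For the sigmoid and tanh we rule this out, unconditionally, for two families of algorithms.

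A statistical query (SQ) algorithm [13] sees the distribution only through an oracle. Given a function $\psi(x,y)$ with values in $[-1,1]$, the oracle returns $\mathbb E[\psi]$ up to an additive tolerance $\tau$. Let $\ell$ be the hinge loss. We call a class *$\Lambda$-hard at accuracy $\epsilon$* if both of the following hold.

1. Every SQ algorithm that makes at most $q$ queries of tolerance $\tau$, and achieves (1) with probability at least $1/2$ for all distributions, has $q/\tau^2\ge\Lambda$.
2. Let $K$ be any kernel with $K(x,x)\le1$ on $\mathcal X$. If its ball of radius $B$ contains a uniform $\epsilon$-approximation of every network in the class, then $B^2/\epsilon^2\ge\Lambda$.

**Theorem 2.** *The following hold in a suitable dimension $d=O(\log\Lambda)$.*

*(a) Let $L\ge2$, $L^k\ge32$ and $\epsilon\le L^{-2k}/4$. Then $\mathcal N_{k,L,\tanh}$ and $\mathcal N_{k,4L,\mathrm{sigmoid}}$ are $\Lambda$-hard at accuracy $\epsilon$, with $\Lambda=(1/\epsilon)^{L^k/16}$.*

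*(b) Let $L\ge3$ be an odd integer and $\epsilon\le1/2$. There is a 1-Lipschitz $\sigma$ with $\sigma(0)=0$, depending on $(k,L,\epsilon)$, such that $\mathcal N_{k,L,\sigma}$ is $\Lambda$-hard at accuracy $\epsilon$, with $\Lambda=2^{L^{k+1}/(9\epsilon)}$.*

See Appendix C for the proof. In the range of part (a), Corollary 1 gives $(1/\epsilon)^{O(L^k)}$ for both classes. The two exponents thus agree up to a factor independent of $k$, $L$ and $\epsilon$. Part (b) shows that, at fixed depth, the exponent in the last row of Corollary 1 is optimal up to logarithmic factors as a bound for all Lipschitz activations.

## 5 Conclusion

Sigmoid and tanh networks of constant depth and norm can be learned agnostically in polynomial time, whatever their width and whatever the distribution on the unit ball. For small $\epsilon$, our exponent cannot be improved by more than a constant factor, either by changing the kernel or by using statistical queries. The lower bounds do not apply to arbitrary algorithms, and we have not proved a matching lower bound for the ReLU itself.

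# Appendix

## A Proof of Lemma 1

Vectors and matrices are complex, with Euclidean and operator norms. We write $^\top$ for the transpose and $^*$ for the conjugate transpose. In Steps 1–5 we assume that the activation is a $(\kappa,r)$-rational function $a_0+\sum_ja_j/(z-\zeta_j)$, and that $|z_i^{(p)}(x)|<S$ on $\mathcal X$ for the given network. Step 6 treats the general case.

**Step 1: the network as a matrix inverse.** We unroll the network into a finite forest. A node at level $p\in\{1,\dots,k\}$ is a sequence $v=((i_k,j_k),\dots,(i_p,j_p))$, where $i_l$ is a neuron of layer $l$ and $j_l$ is the index of a pole. Deleting the last pair gives the parent. The roots are at level $k$ and the leaves are at level 1.

For a node $v$ at level $p$ that ends in $(i,j)$, define
$$
g_v(x)=\frac1{z_i^{(p)}(x)-\zeta_j},\qquad c_v=w\,a_j .
$$
Here $w$ is the weight from neuron $i$ to the last neuron of the parent, or to the output if $v$ is a root. By the definition of the network, there are constants $\beta,\beta_v$ and real vectors $\omega_v$ with $\|\omega_v\|\le1$ such that
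$$
\mathcal N=\beta+\sum_{u\text{ root}}c_ug_u,\qquad
\frac1{g_v}=\begin{cases}\beta_v+\sum_{u\text{ child of }v}c_ug_u&\text{if $v$ is not a leaf,}\\ \beta_v+L\langle\omega_v,x\rangle&\text{if $v$ is a leaf.}\end{cases} \tag{4}
$$
Definition 1 and the $\ell_1$ constraint give, for all $x\in\mathcal X$,
$$
|g_v|\le\frac1r,\qquad\sum_{u\text{ child of }v}|c_u||g_u|^2\le\kappa L,\qquad\sum_{u\text{ root}}|c_u||g_u|^2\le\kappa L. \tag{5}
$$

Choose complex numbers $s_u$ with $s_u^2=-c_u$, and introduce the following objects.

- The matrix $Y$ has $Y_{uv}=s_u$ if $u$ is a child of $v$, and zeros elsewhere.
- The vector $h$ has $h_u=s_u$ if $u$ is a root, and zeros elsewhere.
- The matrix $E$ restricts a vector to its leaf coordinates.
- $G(x)=\mathrm{diag}(g_v(x))$ is indexed by all nodes.
- $X(x)=\mathrm{diag}(\langle\omega_v,x\rangle)$ is indexed by the leaves. It is real, and $\|X\|\le1$.

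The matrix
$$
M(x)=\mathrm{diag}(\beta_v)+Y+Y^\top+L\,E^\top X(x)E
$$
is symmetric and affine in $x$. Each node has at most one parent, so $Y^\top GY$ is diagonal, with $v$-th entry $-\sum_{u\text{ child of }v}c_ug_u$. Thus (4) gives
$$
M=G^{-1}+Y+Y^\top+Y^\top GY=(I+GY)^\top G^{-1}(I+GY).
$$
The matrix $GY$ is nilpotent. Hence $M$ is invertible, and
$$
M^{-1}=UGU^\top,\qquad U=\sum_{l=0}^{k-1}(-GY)^l .
$$
Roots have no parent, so $Y^\top h=0$ and $U^\top h=h$. Therefore $h^\top M^{-1}h=h^\top Gh$, and by (4),
$$
\mathcal N(x)=\beta-h^\top M(x)^{-1}h. \tag{6}
$$

**Step 2: bounds at the leaves.** Define
$$
H(x)=L\,EM(x)^{-1}E^\top,\qquad\phi(x)=\sqrt L\,EM(x)^{-1}h .
$$
Note that $H^\top=H$. The columns of $GY$ have disjoint supports, so (5) gives $\|GY\|^2\le\kappa L$. It also gives $\|Gh\|^2\le\kappa L$.

Let $\Pi_p$ be the coordinate projection onto level $p$. Since $GY$ lowers the level by one, $EU\Pi_p=E(-GY)^{p-1}\Pi_p$. This matrix has squared norm at most $(\kappa L)^{p-1}$. We have
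$$
H=L\sum_{p=1}^k(EU\Pi_p)\,G\,(EU\Pi_p)^\top,\qquad\phi=\sqrt L\,(EU\Pi_k)\,Gh ,
$$
and so
$$
\|H(x)\|\le R-1,\qquad\|\phi(x)\|^2\le W\qquad\text{for all }x\in\mathcal X. \tag{7}
$$

A subscript $0$ will denote the value at $x=0$. Let $J=I+H_0X$. Multiply the identity $M^{-1}-M_0^{-1}=-L\,M_0^{-1}E^\top XE\,M^{-1}$ by $h^\top$ or $E$ on the left, and by $h$ or $E^\top$ on the right. With (6), this yields
$$
\mathcal N(x)-\mathcal N(0)=\phi_0^\top X\phi,\qquad J\phi=\phi_0,\qquad JH=H_0. \tag{8}
$$
The last equation implies $J(I-HX)=I$. Consequently
$$
J^{-1}=I-HX,\qquad\phi^\top=\phi_0^\top(I-XH). \tag{9}
$$

**Step 3: preconditioning.** Set
$$
Q=\big(2I+2H_0H_0^*\big)^{-1/2},\qquad Z(x)=QJ=Q+QH_0X(x).
$$
Both $\|Q\|$ and $\|QH_0\|$ are at most $1/\sqrt2$. Every vector $v$ satisfies $\|J^*v\|^2\le2\|v\|^2+2\|H_0^*v\|^2=\|Q^{-1}v\|^2$, so $\|Z\|\le1$.

For every row vector $a$, equations (8) and (9) give
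$$
\|aZ^{-1}\|^2=2\|aJ^{-1}\|^2+2\|aJ^{-1}H_0\|^2=2\|a(I-HX)\|^2+2\|aH\|^2. \tag{10}
$$
By (7), this is at most $4R^2\|a\|^2$. So the singular values of $Z$ lie in $[\gamma,1]$, where $\gamma=1/(2R)\le1/2$.

For the particular vector $a=\phi_0^\top X$ there is a bound free of $R$. By (9), $a(I-HX)=\phi^\top X$ and $aH=\phi_0^\top-\phi^\top$. Hence (7) and (10) give
$$
\|\phi_0^\top XZ^{-1}\|^2\le2W+8W=10W. \tag{11}
$$

**Step 4: the polynomial.** Let $T_n$ be the Chebyshev polynomial of degree $n$. Define a polynomial $\eta$ of degree $2m$ by
$$
\eta(t^2)=\frac{(-1)^mT_{2m+1}(t)}{(2m+1)\,t}\cdot\frac{T_m\big(\frac{1+\gamma^2-2t^2}{1-\gamma^2}\big)}{T_m\big(\frac{1+\gamma^2}{1-\gamma^2}\big)} .
$$
Then $\eta(0)=1$, and all roots of $\eta$ are real and positive. The last denominator is at least $\frac12\big(\frac{1+\gamma}{1-\gamma}\big)^m\ge\frac12e^{m/R}$. Since $|T_n|\le1$ on $[-1,1]$,
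$$
t\,|\eta(t^2)|\le\frac{e^{-m/R}}{m}\qquad\text{for }t\in[\gamma,1]. \tag{12}
$$

Write $\eta(u)=1-u\,\nu(u)$ with $\nu(u)=\sum_{l=0}^{2m-1}\nu_lu^l$, and define
$$
\tilde P(x)=\phi_0^\top X\,Z^*\,\nu(ZZ^*)\,Q\phi_0,\qquad P=\mathcal N(0)+\mathrm{Re}\,\tilde P .
$$
The matrices $X$, $Z$ and $Z^*$ are affine in the real vector $x$, so $P$ is a polynomial of degree at most $4m$. By (8), $Q\phi_0=Z\phi$, and therefore
$$
\mathcal N(x)-\mathcal N(0)-\tilde P(x)=\big(\phi_0^\top XZ^{-1}\big)\,\big(\eta(ZZ^*)Z\big)\,\phi .
$$
We bound the first factor by (11), the second by (12) and the singular value decomposition, and the third by (7). As $\mathcal N$ is real,
$$
|\mathcal N(x)-P(x)|\le\frac{\sqrt{10}\,W}{m}\,e^{-m/R}. \tag{13}
$$

**Step 5: the kernel norm.** Write $X(x)=\sum_{i=1}^dx_iX_i$. Since $\|\omega_v\|\le1$ for every leaf, $\sum_i\|X_ib\|^2\le\|b\|^2$ for every vector $b$.

Consider a product $\phi_0^\top C_0XC_1\cdots XC_j\phi_0$ with constant matrices $C_l$. It equals $\sum_{i_1,\dots,i_j}\Theta_{i_1\dots i_j}x_{i_1}\cdots x_{i_j}$, where
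$$
\Theta_{i_1\dots i_j}=\phi_0^\top C_0X_{i_1}C_1\cdots X_{i_j}C_j\phi_0 .
$$
Apply Cauchy–Schwarz, and sum the squares over $i_1$, then over $i_2$, and so on. This gives $\|\Theta\|_2\le W\prod_l\|C_l\|$. By (2), the real part of the product has $\mathcal F_k$-norm at most $(k+1)W\,2^{j/2}\prod_l\|C_l\|$.

Expand $\tilde P$ into such products. In the sum of their bounds, each factor $Z$ or $Z^*$ contributes $\|Q\|+\sqrt2\|QH_0\|\le1+1/\sqrt2<\sqrt3$. The leading $X$ and the trailing $Q$ together contribute at most 1. Thus
$$
\|\mathrm{Re}\,\tilde P\|_{\mathcal F_k}\le(k+1)W\sum_l|\nu_l|\,3^{l+1}\le(k+1)W\,\eta(-3).
$$
The last inequality holds because $\eta$ has positive roots and $\eta(0)=1$, so its coefficients alternate in sign.

To bound $\eta(-3)$, put $t=i\sqrt3$. Since $|T_{2m+1}(i\sqrt3)|\le(2+\sqrt3)^{2m+1}$, the first factor of $\eta$ is at most $(2+\sqrt3)^{2m}\le14^m$. Since $\gamma\le1/2$, the second is at most $T_m(10)\le20^m$. Hence $\eta(-3)\le300^m$. By (2), the constant $\mathcal N(0)$ has norm at most $(k+1)S$. This proves the norm bound.

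**Step 6: regular activations.** Fix $\mathcal N\in\mathcal N_{k,L,\sigma}$. Let $\rho_n$ be $(\kappa,r)$-rational functions converging uniformly to $\sigma$ on $[-S,S]$, and let $\mathcal N_n$ be the network with the same parameters and activation $\rho_n$.

The functions $z_i^{(p)}$ of $\mathcal N$ take values in a compact subset of $(-S,S)$, and $\sigma$ is uniformly continuous on $[-S,S]$. By induction on $p$, the corresponding functions of $\mathcal N_n$ converge to them uniformly on $\mathcal X$, and lie in $(-S,S)$ for large $n$. Steps 1–5 then apply to $\mathcal N_n$. Since $\sqrt{10}<4$ in (13), the polynomial constructed for a sufficiently large $n$ satisfies the lemma. ∎

## B Proofs of Proposition 1 and Corollary 1

**Proposition 1(a).** Let $\theta_j=\pi(j+\frac12)$. The classical expansion
$$
\tanh z=\sum_{j\ge0}\Big(\frac1{z-i\theta_j}+\frac1{z+i\theta_j}\Big)
$$
converges uniformly on $[-S,S]$, and $\sum_j2/\theta_j^2=1$. So its partial sums are $(1,\pi/2)$-rational. The sigmoid equals $\frac12+\frac12\tanh(z/2)$. Its expansion has poles $\pm2i\theta_j$ with residue 1, which gives $(1/4,\pi)$.

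**Proposition 1(b).** Let $\Gamma$ be the boundary of the given set. For $z\in[-S,S]$ we have $\sigma(z)=\frac1{2\pi i}\oint_\Gamma\frac{\sigma(\zeta)}{\zeta-z}d\zeta$, and $|\zeta-z|\ge s$ on $\Gamma$. The integral of $|\zeta-z|^{-2}$ is less than $\pi/s$ on each straight side of $\Gamma$, and at most $\pi/s$ on each semicircle. Therefore
$$
\max_{z\in[-S,S]}\frac1{2\pi}\oint_\Gamma\frac{|\sigma(\zeta)|}{|\zeta-z|^2}\,|d\zeta|<\frac{2M}s .
$$
Take Riemann sums of the Cauchy integral that are symmetric under conjugation. They are real on $[-S,S]$ and converge uniformly to $\sigma$. Once the partition is fine enough, they are $(2M/s,s)$-rational.

**Proposition 1(c).** We use a dyadic decomposition, as in the theory of operator Lipschitz functions [1]. For a function $f$ that is $A$-Lipschitz on $\mathbb R$, let $\mathcal G_tf$ be its convolution with the $N(0,t^2)$ density. This extends to an entire function. Convolving $f'$ with the same density shows that
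$$
|(\mathcal G_tf)'(z)|\le A\,e^{(\mathrm{Im}\,z)^2/(2t^2)}. \tag{14}
$$

Let $t_j=2^js$, $f_0=\sigma$ and $f_{j+1}=\mathcal G_{t_j}f_j$. Each $f_j$ is $A$-Lipschitz on $\mathbb R$. On the strip $|\mathrm{Im}\,z|\le t_j$ we have $|f_j'|\le e^2A$, by hypothesis for $j=0$ and by (14) for $j\ge1$.

On that strip $f_{j+1}(z)=\mathbb E f_j(z+t_j\xi)$ with $\xi\sim N(0,1)$. Indeed, both sides are continuous on the strip, holomorphic inside it, and equal on $\mathbb R$. Hence $|f_j-f_{j+1}|\le e^2At_j$ there. By part (b), $f_j-f_{j+1}$ is $(2e^2A,s)$-regular.

Let $n=\lceil\log_2(S/s)\rceil$, so that $t_n\ge S$. Within distance $t_n$ of $[-S,S]$ we have $|f_n-f_n(0)|\le2e^2At_n$. By part (b), $f_n$ is $(4e^2A,s)$-regular. It follows that $\sigma=f_n+\sum_{j<n}(f_j-f_{j+1})$ is $(2e^2A(n+2),s)$-regular, and $2e^2<15$. ∎

**Corollary 1.** If $\kappa L\ge2$, then $\frac Lr(\kappa L)^{k-1}\le R\le1+\frac{2L}r(\kappa L)^{k-1}$. Hence
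$$
D\le1+\Big(1+\frac{2L}r(\kappa L)^{k-1}\Big)\log\Big(1+\frac{8r\kappa L}\epsilon\Big). \tag{15}
$$
The first two rows follow from (15) and Proposition 1(a), with $S=3L$.

For the third row, $\sigma_{\rm erf}'(z)=e^{-\pi z^2}$. So $|\sigma_{\rm erf}-\frac12|\le\frac12+\frac12e^{\pi/4}<\frac74$ on the strip $|\mathrm{Im}\,z|\le\frac12$. By Proposition 1(b), $\sigma_{\rm erf}$ is $(7,\frac12)$-regular, and (15) applies.

In the fourth row the derivatives are the sigmoid, $\Phi(z)+z\Phi'(z)$ with $\Phi$ the normal distribution function, and $\sigma_{\rm erf}$. Each is bounded on the strip $|\mathrm{Im}\,z|\le1$. With $S=(CL)^{k+1}$, Proposition 1(c) gives $r=1$ and $\kappa=O(k\log L)$. Then (15) gives $D=O((\kappa L)^k\log(L/\epsilon))$.

For the last row, let $s=\epsilon/(8L^k)$ and $\tilde\sigma=\mathcal G_s\sigma$, so that $|\tilde\sigma-\sigma|\le s$ on $\mathbb R$. Replacing $\sigma$ by $\tilde\sigma$ changes the output of a network by at most $s(L+\dots+L^k)\le\epsilon/4$. It therefore suffices to learn $\mathcal N_{k,L,\tilde\sigma}$ to accuracy $\epsilon/2$. This class has range bound $S=(6L)^{k+1}$. By (14), Proposition 1(c) applies with $A=2$, and gives $\kappa=O(\log(L^k/\epsilon))$. Now use $D\le\lceil16W/\epsilon\rceil$.

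In every row, the factor $\mathrm{poly}(k,S,1/\epsilon)$ of Theorem 1 is absorbed in the stated bound. ∎

## C Proof of Theorem 2

We show that networks with one neuron per layer correlate with parities. Reductions from parities were used for single units in [12, 14, 9], and the counting argument is that of [13, 4].

Let $m$ be odd and $d=2m$. Let $x=\xi/\sqrt d$, with $\xi$ uniform on $\{\pm1\}^d$. For each of the $\binom{2m}m\ge2^m$ sets $V\subset[d]$ of size $m$, put
$$
\chi_V=\prod_{i\in V}\xi_i,\qquad t_V=\langle\mathbf 1_V/\sqrt m,\,x\rangle=\Delta\sum_{i\in V}\xi_i,\qquad\Delta=\frac1{\sqrt2\,m}.
$$

**Claim.** *Suppose that for every $V$ the class contains a network with $|\mathcal N_V|\le1$ and $\mathbb E[\chi_V\mathcal N_V]\ge2\epsilon$. Then the class is $(2^{m-1}-\epsilon^{-2})$-hard at accuracy $\epsilon$.*

*Proof.* Label the examples by $y=\chi_V$. The hinge risk of $\mathcal N_V$ is at most $1-2\epsilon$. Clipping a predictor to $[-1,1]$ does not increase its hinge risk. So a predictor satisfying (1) has, after clipping, correlation at least $\epsilon$ with $\chi_V$.

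Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Let the oracle answer $\mathbb E[\psi_0]$ whenever this is within tolerance. Fix the random bits of the algorithm, and consider the run in which all queries receive this answer. By Parseval's identity, each answer is invalid for at most $\tau^{-2}$ sets $V$, and the final predictor is successful for at most $\epsilon^{-2}$ sets. For all other $V$ the algorithm fails. Averaging over the random bits gives $q/\tau^2+\epsilon^{-2}\ge2^{m-1}$.

Next let $\Psi$ be the feature map of a kernel with $K(x,x)\le1$. A uniform $\epsilon$-approximation of $\mathcal N_V$ has correlation at least $\epsilon$ with $\chi_V$. If its norm is at most $B$, then $\|\mathbb E[\chi_V\Psi(x)]\|\ge\epsilon/B$. Parseval's identity gives $\sum_V\|\mathbb E[\chi_V\Psi(x)]\|^2\le1$, so $B^2/\epsilon^2\ge2^m$. ∎

**Tanh activation.** Let $g_0(t)=t$ and $g_p(t)=\tanh(Lg_{p-1}(t))$. We take $\mathcal N_V=\pm g_k(t_V)$, with the sign that makes the correlation nonnegative.

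We use the Herglotz–Cauer representation [6]. If $g$ is holomorphic with positive real part on $\mathrm{Re}\,t>0$, and real for $t>0$, then
$$
g(t)=at+\int_{[0,\infty)}\frac{2t}{t^2+s^2}\,d\mu(s)
$$
for some $a\ge0$ and some positive measure $\mu$. Moreover $\mu(\{s\})=\lim_{u\downarrow0}u\,g(is+u)$ for $s>0$. Since $\tanh$ maps the right half-plane into itself, this applies to $g_k$. As $g_k$ is bounded and odd on $\mathbb R$, we have $a=0$, and the formula holds for all real $t\ne0$.

We first locate an atom of $\mu$. Put $\theta_k=\pi/2$, $\theta_p=\arctan(\theta_{p+1}/L)$ for $p<k$, and $s_0=\theta_1/L$. Then $\tan\theta_p\le\frac\pi2L^{p-k}$ for $p<k$, and $s_0\le\frac\pi2L^{-k}$. By induction, $Lg_{p-1}(is_0)=i\theta_p$ for $p\le k$. So $g_k$ has a simple pole at $is_0$. The chain rule gives its residue, and since $L\ge2$,
$$
\mu(\{s_0\})=L^{-k}\prod_{p=1}^{k-1}(1+\tan^2\theta_p)^{-1}\ge e^{-\pi^2/12}L^{-k}. \tag{16}
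$$

Next we compute the correlation of each term with the parity. Let $t_j=(m-2j)\Delta$. The partial fraction identity
$$
\mathbb E\Big[\frac{\chi_V}{t_V-\zeta}\Big]=2^{-m}\sum_{j=0}^m\binom mj\frac{(-1)^j}{t_j-\zeta}=\frac{(-1)^m\,m!\,\Delta^m}{\prod_{j=0}^m(t_j-\zeta)},
$$
applied at $\zeta=\pm is$, gives
$$
\mathbb E\Big[\chi_V\frac{2t_V}{t_V^2+s^2}\Big]=(-1)^{(m-1)/2}\,\frac{2\,m!\,\Delta^m}{\prod_{l=1,3,\dots,m}(s^2+l^2\Delta^2)} .
$$
The sign does not depend on $s$, so we may discard all of $\mu$ except the atom at $s_0$. We use $\prod_{l\text{ odd}}(1+u^2/l^2)=\cosh(\pi u/2)$ and $m!/(m!!)^2\ge1/m$. With (16), these give
$$
\mathbb E[\chi_V\mathcal N_V]\ge\frac{2\mu(\{s_0\})}{m\Delta}\,e^{-\pi s_0/(2\Delta)}\ge L^{-k}e^{-4m/L^k},
$$
because $2\sqrt2>e^{\pi^2/12}$ and $\sqrt2\,\pi^2/4<4$.

Let $m$ be the largest odd integer not exceeding $\frac18L^k\log(1/\epsilon)$. The correlation is then at least $L^{-k}\sqrt\epsilon\ge2\epsilon$. Since $L^k\ge32$ and $1/\epsilon\ge4096$, we have
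$$
2^{m-1}\ge\tfrac18(1/\epsilon)^{L^k(\log2)/8}\ge2\Lambda,\qquad\epsilon^{-2}\le\Lambda .
$$
The Claim proves part (a) for $\tanh$.

**Sigmoid activation.** If $\sigma$ is the sigmoid, then $\tanh z=2\sigma(2z)-1$. So each $\mathcal N_V$ above is a sigmoid network of the same depth, with weight norms at most $4L$ and biases at most $2L$. This completes part (a).

**Lipschitz activation.** Let $v=L^{k+1}/(9\epsilon)\ge2$. Let $m$ be the largest odd integer not exceeding $3v$, and let $a=L^k\Delta$. Let $\sigma$ be the $4a$-periodic triangle wave with $\sigma(z)=z$ on $[-a,a]$ and $\sigma(2a-z)=\sigma(z)$.

Modulo $4a$, the value $\sigma(z)$ equals $z$ or $2a-z$. Since $L$ is an odd integer, it follows that $\sigma(L\sigma(z))=\sigma(Lz)$. A chain of $k$ neurons therefore computes $\sigma(L^kt_V)=\sigma(a\sum_{i\in V}\xi_i)=\pm a\chi_V$, with a sign depending only on $m$.

The choice of $m$ gives $2\epsilon/a\le L$, so an admissible output weight yields $\mathcal N_V=2\epsilon\chi_V$. Finally, $2^{m-1}-\epsilon^{-2}\ge8^{v-1}-v^2\ge2^v$ for $v\ge2$. The Claim proves part (b). ∎
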